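# Sharp Conformal C2ST: What a weak classifier costs in the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

The conformal classifier two-sample test (C2ST) turns an estimate of the density ratio $r=p/q$ into exact p-values for the hypothesis $p=q$. Bansal, Chen and Scott (2025) showed that, under a low noise condition, an $L^2$ error $\varepsilon$ in this estimate raises the expected p-value by $O(\varepsilon^{2/3})$ once the calibration set is large. Known inequalities for bipartite ranking improve this to $O(\varepsilon^{4/3})$. We determine the true cost. Under the same condition, and for every calibration size $m$, the increase is at most
$$\frac{m}{m+1}\,K A^{3/5}\varepsilon^{8/5},\qquad K\approx1.2668,$$
where $A$ is the low noise constant. Both the exponent $8/5$ and the explicit constant $K$ are best possible. The proof rests on an exact formula for the worst trade-off between estimation error and AUC, valid for each pair $(p,q)$ whose ratio has an atomless law. We also obtain the optimal exponent under weaker pairwise noise conditions, a finite-sample power bound, and the rate $\varepsilon^{8/5}$ for the test with a shared calibration set.

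## 1 Introduction

A common way to compare two distributions $p$ and $q$ is to train a classifier to separate them and evaluate it on fresh data (Lopez-Paz and Oquab, 2017). The conformal version of this idea ranks the score of each draw from $q$ among the scores of draws from $p$ (Hu and Lei, 2024; Bansal et al., 2025). Under the null, the resulting p-values are uniform for every classifier. A weak classifier can therefore only cost power, and the question is how much.

The main theorem of Bansal et al. (2025, Theorem 3.5) gives one answer. Suppose that the difference of two independent values of $r$ has a bounded density near zero, and that the estimated ratio has $L^2(q)$ error at most $\varepsilon$. Then, for large calibration sets, the expected p-value exceeds its oracle value by $O(\varepsilon^{2/3})$.

This gap is a multiple of the loss in area under the ROC curve (AUC), so results on bipartite ranking apply to it. The pairwise formula of Clémençon et al. (2008) gives $O(\varepsilon)$ with no noise condition (Clémençon and Robbiano, 2011; Agarwal, 2014, Corollary 12). Under a pointwise noise condition, Agarwal (2014) obtains exponents approaching $4/3$. The truncation argument of Audibert and Tsybakov (2007), applied to pairs, gives $\varepsilon^{2(1+\alpha)/(2+\alpha)}$ under a pairwise margin condition with exponent $\alpha$; see Sun and Cai (2026, proof of Proposition 1) for a recent instance. The condition of Bansal et al. corresponds to $\alpha=1$, and $\varepsilon^{4/3}$ is the best rate we know of under it. However, the truncation argument allows the error on a pair of points to be an arbitrary function of the pair. It does not use the fact that all comparisons come from one score.

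**Summary of contributions.** We solve the extremal problem over scores. For every pair $(p,q)$ whose ratio has an atomless law, the worst scores collapse disjoint intervals of ratio values to their means and reverse the order inside each interval (Theorem 3.2). This reduces the problem to an inequality for a single interval, which we prove with its best constant. The outcome is our main result, the $\varepsilon^{8/5}$ bound of Theorem 3.5. Theorem 3.6 gives the exact asymptotic worst case at each noise level, and shows that $o(\varepsilon^{8/5})$ is the strongest statement valid for every fixed alternative. Theorem 3.8 replaces the exponent $2(1+\alpha)/(2+\alpha)$ by the optimal $4(1+\alpha)/(4+\alpha)$. Theorem 4.1 carries the improvement over to the multiple test.

**A toy example.** Suppose that, under $q$, the ratio puts mass $a$ uniformly on an interval of length $h$. Replace it there by a nearly constant, slightly decreasing function of itself. This costs a squared error of about $ah^2/12$, and it lowers the AUC by $a^2h/6$. The interval contributes $a^2/h$ to the low noise constant, so $a$ can be of order $\sqrt h$. Then $\varepsilon^2\asymp h^{5/2}$, and the loss is of order $h^2\asymp\varepsilon^{8/5}$. The work lies in showing that no score does more damage than this, and in finding the most damaging shape, which is a hyperbolic cosine cap.

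## 2 Preliminaries

**Notation.** Let $p$ be absolutely continuous with respect to $q$, with ratio $r=p/q$. Let $X\sim p$ and $\tilde X,\tilde X'\sim q$ be independent, and put
$$R=r(\tilde X),\qquad R'=r(\tilde X'),\qquad Z=R-R'.$$
The law $\mu$ of $R$ is a probability measure on $[0,\infty)$ with mean one. Every such measure occurs: take $q=\mu$ and $p(dx)=x\,\mu(dx)$.

A score is a measurable real function $s$, treated as fixed; in practice it is trained on independent data. We write $\|\cdot\|$ for the $L^2(q)$ norm and define
$$\mathrm{AUC}(s)=\mathbb P[s(X)>s(\tilde X)]+\tfrac12\mathbb P[s(X)=s(\tilde X)],$$
$$\Delta_s=\mathrm{AUC}(s)-\tfrac12,\qquad D(s)=\Delta_r-\Delta_s .$$
The worst AUC loss at error $\varepsilon>0$ is
$$\Omega(\varepsilon)=\sup\{D(s):\|s-r\|\le\varepsilon\}.$$

**The conformal C2ST.** Given calibration points $X_1,\dots,X_m\sim p$ and $\xi\sim\mathrm{Unif}[0,1]$, all independent, the conformal p-value of $\tilde X$ is
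$$U(s)=\frac{\sum_{i=1}^m\mathbb I\{s(X_i)<s(\tilde X)\}+\xi\big(1+\sum_{i=1}^m\mathbb I\{s(X_i)=s(\tilde X)\}\big)}{m+1}.$$
It is uniform when $p=q$ (Vovk et al., 2005). For an estimate $\hat r$, write $\hat U=U(\hat r)$ and $U=U(r)$. The *uniform test* computes $n$ independent copies of $\hat U$, each with its own calibration set, and applies the one-sample Kolmogorov–Smirnov test to them.

## 3 The uniform test: the worst score within a given error

All proofs are in Appendix A.

### 3.1 Results on the worst-case score

We first record the link between p-values and AUC at finite $m$. The second identity is the pairwise formula of Clémençon et al. (2008), written for density ratios.

**Lemma 3.1.** *For every score $s$ and every $m\ge1$, we have $\mathbb E[U(s)]=\frac12-\frac m{m+1}\Delta_s$. Moreover, with $S=s(\tilde X)$ and $S'=s(\tilde X')$,*
$$D(s)=\tfrac14\,\mathbb E\big[\,|R-R'|-(R-R')\operatorname{sgn}(S-S')\,\big]\ge0.\tag{1}$$

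Thus the supremum of $\mathbb E[\hat U]-\mathbb E[U]$ over all estimates with error at most $\varepsilon$ is exactly $\frac m{m+1}\Omega(\varepsilon)$.

For a bounded interval $J$ with mass $a_J=\mu(J)>0$ and conditional mean $c_J=\mathbb E[R\mid R\in J]$, define
$$G_J=\frac12\iint_{J\times J}|x-y|\,\mu(dx)\mu(dy),\qquad V_J=\int_J(x-c_J)^2\,\mu(dx).$$
Here $G_J$ is the AUC lost by reversing the order on $J$, and $V_J$ is the squared error spent in collapsing $J$ to a point. A *family* $\mathcal J$ is a finite, possibly empty, collection of disjoint intervals of this kind. For $\lambda>0$, set
$$\Psi(\lambda)=\sup_{\mathcal J}\sum_{J\in\mathcal J}(G_J-\lambda V_J).$$

**Theorem 3.2 (Exact trade-off for each alternative).** *Suppose that $\mu$ has no atoms.*

*(i) For every $\lambda>0$,*
$$\sup_s\big\{D(s)-\lambda\|s-r\|^2\big\}=\Psi(\lambda).$$

*(ii) For every $\varepsilon>0$,*
$$\Omega(\varepsilon)\le\inf_{\lambda>0}\big\{\Psi(\lambda)+\lambda\varepsilon^2\big\}\le\Omega(2\varepsilon).$$

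The supremum in (i) runs over all scores, including those that are not functions of $r$. Part (ii) determines the robustness of each individual alternative up to a factor of two in $\varepsilon$.

### 3.2 Sharp robustness to weak classifiers

We use Assumption 3.4 of Bansal et al. (2025) without change.

**Assumption 3.3 (Low noise condition).** The law of $Z$ has a density that is bounded near zero.

**Lemma 3.4.** *Assumption 3.3 holds if and only if $\mu$ has a square-integrable density $f$. In that case $Z$ has a continuous density $f_Z$, and*
$$A:=f_Z(0)=\int f^2 .$$

In particular, any bound on the density of $Z$ near zero is an upper bound for $A$. Let $\tau\approx1.9150$ be the positive solution of $\tanh\tau=\tau/2$, and put
$$K=\frac{5}{\big(48\,\tau^2(6-\tau^2)^2\big)^{1/5}}\approx1.2668 .$$

**Theorem 3.5 (Sharp robustness to estimation error).** *Let Assumption 3.3 hold and let $\|\hat r-r\|\le\varepsilon$. Then $D(\hat r)\le KA^{3/5}\varepsilon^{8/5}$. Consequently, for every $m\ge1$,*
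$$0\le\mathbb E[\hat U]-\mathbb E[U]\le\frac m{m+1}\,K A^{3/5}\varepsilon^{8/5}.$$

There is no restriction on $\varepsilon$, on ties of $\hat r$, or on the second moment of $r$. Since the test uses only ranks, the error may be measured after any strictly increasing recalibration of $\hat r$.

The next result shows that the bound is optimal. Let $\Omega^*(\bar A,\varepsilon)$ be the supremum of $\Omega(\varepsilon)$ over all pairs $(p,q)$ that satisfy Assumption 3.3 with $A\le\bar A$.

**Theorem 3.6 (Optimality).**

*(i) Every pair satisfying Assumption 3.3 has $A\ge4/9$. For every $\bar A\ge4/9$,*
$$\lim_{\varepsilon\to0}\ \varepsilon^{-8/5}\,\Omega^*(\bar A,\varepsilon)=K\big(\bar A-\tfrac49\big)^{3/5}.$$

*(ii) For each fixed pair satisfying Assumption 3.3, $\Omega(\varepsilon)=o(\varepsilon^{8/5})$ as $\varepsilon\to0$.*

*(iii) Let $\omega$ be any positive function with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Some fixed pair satisfying Assumption 3.3, with $\frac12\le r\le\frac32$, has*
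$$\limsup_{\varepsilon\to0}\frac{\Omega(\varepsilon)}{\omega(\varepsilon)\,\varepsilon^{8/5}}=\infty .$$

Letting $\bar A\to\infty$ in (i) shows that $K$ cannot be lowered in Theorem 3.5, for any $m$. Part (iii) shows that the exponent cannot be raised, even if the constant is allowed to depend on $p$ and $q$.

Theorem 3.5 also controls the probability of rejection, and it has a version in terms of the training loss.

**Corollary 3.7.**

*(i) Under the conditions of Theorem 3.5, let $\theta=\frac m{m+1}(\Delta_r-KA^{3/5}\varepsilon^{8/5})$. The uniform test at level $\alpha_0$ with $n$ test points has Type-II error at most*
$$\exp\Big\{-\Big(\sqrt{2n}\,\theta-\sqrt{\log(2/\alpha_0)}\Big)_+^2\Big\}.$$

*(ii) Let $\eta=p/(p+q)$, and suppose that under $\nu=(p+q)/2$ the value of $\eta$ has a density $f_\eta$ with $A_\eta=\int f_\eta^2<\infty$. If a classifier $\hat\eta$ has excess cross-entropy $\mathcal E$ on the balanced problem, then*
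$$D(\hat\eta)\le4KA_\eta^{3/5}(\mathcal E/2)^{4/5}.$$

Theorem 3.2 settles the weaker noise conditions as well.

**Theorem 3.8 (General noise exponent).** *Let $0<\alpha\le1$, and suppose that $\mathbb P[|Z|\le t]\le Ct^\alpha$ for all $t>0$. Then*
$$\Omega(\varepsilon)\le3\,C^{3/(4+\alpha)}\,\varepsilon^{4(1+\alpha)/(4+\alpha)}.$$
*For each $\alpha<1$, some fixed pair satisfies this condition and has $\Omega(\varepsilon)\asymp\varepsilon^{4(1+\alpha)/(4+\alpha)}$ as $\varepsilon\to0$.*

## 4 The multiple test

The multiple test ranks $n_q$ test points $\tilde X_j\sim q$ against one shared calibration set $X_1,\dots,X_{n_p}\sim p$. For a score without ties, the statistic of Hu and Lei (2024), in the form used by Bansal et al. (2025), is
$$\hat T(s)=\frac{\sqrt{n_p}}{\hat\sigma_s}\Big(\frac12-\frac1{n_pn_q}\sum_{i,j}\mathbb I\{s(X_i)<s(\tilde X_j)\}\Big),\qquad \hat\sigma_s^2=\hat v_s+\frac{n_p}{12n_q}.$$
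Here $\hat v_s$ is the empirical variance of the values $\hat F_s(s(X_i))$, and $\hat F_s$ is the empirical distribution function of the $s(\tilde X_j)$.

Bansal et al. (2025, Theorem 4.2) bound the relative gap between $\hat T(\hat r)$ and $\hat T(r)$ by $O_p(\varepsilon^{2/3})$ for large samples. Changing the score affects both the numerator and the variance. Both changes are controlled by $D(\hat r)$.

**Theorem 4.1.** *Let the conditions of Theorem 3.5 hold, and let $\hat r(\tilde X)$ have an atomless law. If $n_p,n_q\to\infty$ with $n_p/n_q\to\kappa\in(0,\infty)$, then $(\hat T(r)-\hat T(\hat r))/\hat T(r)$ converges in probability to a constant $\ell$ that satisfies*
$$\Big|\ell-\frac{D(\hat r)}{\Delta_r}\Big|\le\frac{12}{\kappa}D(\hat r).$$
*In particular,*
$$|\ell|\le\Big(\frac1{\Delta_r}+\frac{12}\kappa\Big)KA^{3/5}\varepsilon^{8/5}.$$

## 5 Examples

We apply Theorem 3.2 to one-dimensional versions of two perturbations in the experiments of Bansal et al. (2025).

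**Proposition 5.1.** *Let $p=\mathcal N(0,1)$. As $\varepsilon\to0$:*

*(i) (Mean shift.) If $q=\mathcal N(\delta,1)$ with $\delta>0$, then $\Omega(\varepsilon)\sim\sqrt{2/\pi}\,\delta^{-1}e^{\delta^2}\varepsilon^2$.*

*(ii) (Variance inflation.) If $q=\mathcal N(0,v)$ with $1<v\le2$, then $\Omega(\varepsilon)\asymp\varepsilon^{8/5}$.*

In (i) the ratio has a bounded density, so the quadratic order is elementary, and Theorem 3.2 supplies the constant. In (ii) the ratio has a smooth maximum, which makes $\int f^2$ diverge logarithmically. This familiar alternative lies just outside Assumption 3.3 and exhibits the exponent $8/5$ exactly.

## 6 Conclusion

Under the low noise condition, an $L^2$ error $\varepsilon$ in the density ratio costs the conformal C2ST at most $KA^{3/5}\varepsilon^{8/5}$ in expected p-value. The exponent and the constant are optimal. The most harmful errors are local reversals of the ranking in places where the values of the ratio are crowded together.

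**Limitations.** The optimality statements concern the expected p-value, or equivalently the AUC. We do not claim that the Type-II bound in Corollary 3.7 is sharp. The bounds are worst cases over scores, so a particular training method may lose less. Finally, we use that $\mu$ has no atoms. Assumption 3.3 guarantees this, but margin conditions that disregard exact ties, such as that of Sun and Cai (2026), do not.

## References

- Agarwal, S. (2014). Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR* 15. arXiv:1207.0268.
- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Bansal, V., Chen, T. and Scott, J. G. (2025). Conformal C2ST: Turning weak classifiers into strong two-sample tests. arXiv:2507.17026; ICML 2026.
- Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
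- Clémençon, S. and Robbiano, S. (2011). Minimax learning rates for bipartite ranking and plug-in rules. *ICML*.
- Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.
- Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27.
- Hu, X. and Lei, J. (2024). A two-sample conditional distribution test using conformal prediction and weighted rank sum. *JASA* 119.
- Lopez-Paz, D. and Oquab, M. (2017). Revisiting classifier two-sample tests. *ICLR*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Sun, J. and Cai, Z. (2026). Token-level likelihood-array regression for membership inference and AI-generated text detection. arXiv:2608.22179.
- Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143.
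- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## A Theoretical Results

We use two classical facts (Hardy et al., 1952). The *rearrangement inequality* says that, for fixed marginal laws, the expectation of a product is largest when the two factors are ordered alike and smallest when they are ordered oppositely. The *association inequality* says that two nondecreasing functions of one random variable have nonnegative covariance.

### A.1 Proofs of Lemmas 3.1 and 3.4

*Proof of Lemma 3.1.* Taking expectations term by term gives
$$\mathbb E[U(s)]=\frac{m(1-\mathrm{AUC}(s))+1/2}{m+1}=\frac12-\frac m{m+1}\Delta_s .$$
By a change of measure and symmetry,
$$\Delta_s=\tfrac12\mathbb E[\operatorname{sgn}(s(X)-s(\tilde X))]=\tfrac12\mathbb E[R\operatorname{sgn}(S-S')]=\tfrac14\mathbb E[(R-R')\operatorname{sgn}(S-S')].$$
In particular, $\Delta_r=\frac14\mathbb E|Z|$ and $|\Delta_s|\le\Delta_r$. Subtracting gives (1). ∎

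*Proof of Lemma 3.4.* Suppose that the density of $Z$ is at most $C$ on $(-h_0,h_0)$. For $0<h<h_0$, put $f_h(x)=\mu((x-h,x])/h$. By Fubini's theorem,
$$\int f_h^2=h^{-2}\,\mathbb E[(h-|Z|)_+]\le C.$$
Hence every continuous compactly supported $\varphi$ satisfies
$$\Big|\int\varphi\,d\mu\Big|=\lim_{h\to0}\Big|\int\varphi f_h\Big|\le\Big(C\int\varphi^2\Big)^{1/2}.$$
By the Riesz representation theorem, $\mu$ has a density $f\in L^2$.

Conversely, if $f\in L^2$, then $f_Z(z)=\int f(x)f(x-z)\,dx$ is a density of $Z$. It is continuous because translation is continuous in $L^2$, and it is at most $f_Z(0)=\int f^2$ by Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 3.2

We work on the quantile scale. For a nondecreasing function $Q$ that is bounded on an interval $I=(b,b')\subset(0,1)$, put
$$G_Q(I)=\frac12\iint_{I\times I}|Q(u)-Q(v)|\,du\,dv,\qquad V_Q(I)=\min_c\int_I(Q-c)^2 .$$
Let $\rho(u)=b+b'-u$ be the reflection of $I$. Integrating $Q(u)-Q(v)$ over $v<u$ gives
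$$G_Q(I)=\int_IQ(u)\,(u-\rho(u))\,du.\tag{2}$$

**Lemma A.1.** *Let $R$ be a bounded random variable with quantile function $Q$. Let $W$ be uniform on $(0,1)$, with arbitrary dependence on $R$, and let $g$ be bounded and nondecreasing. For every $\lambda>0$,*
$$\int_0^1uQ(u)\,du-\mathbb E[RW]-\lambda\,\mathbb E[(R-g(W))^2]\le\sup\sum_I\big(G_Q(I)-\lambda V_Q(I)\big),$$
*where the supremum is over finite collections of disjoint open subintervals of $(0,1)$.*

*Proof.* Replacing $g$ by $\delta\lfloor g/\delta\rfloor$ and letting $\delta\to0$, we may assume that $g$ is a step function. So let $g=g_i$ on $(w_{i-1},w_i)$, where $0=w_0<\dots<w_n=1$ and $g_1\le\dots\le g_n$. Put
$$t=\frac1{2\lambda},\qquad H=g(W)-tW.$$

*Step 1: finding the intervals.* Given $W\in(w_{i-1},w_i)$, the variable $H$ is uniform on
$$E_i=[\,g_i-tw_i,\ g_i-tw_{i-1}\,].$$
Thus $H$ has density $t^{-1}\sum_i\mathbb I_{E_i}$. Let $C_1<\dots<C_L$ be the connected components of $\bigcup_iE_i$. Since
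$$\max E_{i+1}=g_{i+1}-tw_i\ge g_i-tw_i=\min E_i,$$
the component containing $E_{i+1}$ is never below the one containing $E_i$. Hence there are $0=b_0<\dots<b_L=1$ such that, almost surely, $H\in C_l$ if and only if $W\in I_l:=(b_{l-1},b_l)$.

On $C_l$, the distribution function of $H$ rises from $b_{l-1}$ to $b_l$ with slope at least $1/t$. Therefore the quantile function $Q_H$ is $t$-Lipschitz on $I_l$. Let $\rho$ be the map that reflects each $I_l$. It follows that
$$\phi:=Q_H+t\rho\quad\text{is nonincreasing on each }I_l.$$

*Step 2: rearranging.* The rearrangement inequality gives $\mathbb E[(R-H)^2]\ge\int(Q-Q_H)^2$. Applied conditionally on each event $\{W\in I_l\}$, it also gives $\mathbb E[HW]\ge\int Q_H\,\rho$. Moreover, $\mathbb E[W^2]=\int\rho^2$. Using the identity
$$(x-y-tw)^2+2txw=(x-y)^2+2tyw+t^2w^2$$
twice, we obtain
$$\begin{aligned}\mathbb E[(R-g(W))^2]+2t\,\mathbb E[RW]&=\mathbb E[(R-H)^2]+2t\,\mathbb E[HW]+t^2\,\mathbb E[W^2]\\&\ge\int(Q-Q_H)^2+2t\int Q_H\,\rho+t^2\int\rho^2\\&=\int(Q-\phi)^2+2t\int Q\rho .\end{aligned}$$

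*Step 3: collapsing.* On $I_l$, both $Q$ and $-\phi$ are nondecreasing. By the association inequality, the variance of $Q-\phi$ on $I_l$ is at least that of $Q$. So $\int_{I_l}(Q-\phi)^2\ge V_Q(I_l)$. Multiplying the last display by $\lambda$ gives
$$\lambda\,\mathbb E[(R-g(W))^2]+\mathbb E[RW]\ge\lambda\sum_lV_Q(I_l)+\int Q\rho .$$
Subtract both sides from $\int uQ(u)\,du$ and apply (2). ∎

From now on, $F$ and $Q$ denote the distribution and quantile functions of $\mu$. Since $\mu$ has no atoms, $Q$ is strictly increasing and $F(Q(u))=u$.

*Upper bound in (i).* Let $\|s-r\|<\infty$, and let $S=s(\tilde X)$ have distribution function $F_S$ and quantile function $g$. With an independent uniform variable $\zeta$, define the randomized rank
$$W=F_S(S-)+\zeta\,\big(F_S(S)-F_S(S-)\big).$$
Then $W$ is uniform, $S=g(W)$ almost surely, and $\mathbb E[2W-1\mid\tilde X]=\mathbb E[\operatorname{sgn}(S-S')\mid\tilde X]$. Hence
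$$\tfrac14\mathbb E[(R-R')\operatorname{sgn}(S-S')]=\mathbb E[R(W-\tfrac12)].$$
Applying this to both $s$ and $r$ turns (1) into
$$D(s)=\int_0^1uQ(u)\,du-\mathbb E[RW].\tag{3}$$

Let $\pi_T$ be the projection onto $[0,T]$. Apply Lemma A.1 to $\pi_T(R)$, the same $W$, and $\pi_T\circ g$. The projection does not increase the squared error, and $\pi_T(R)$ has quantile function $Q_T=\min(Q,T)$.

Given disjoint open intervals $I$, put $I'=I\cap(0,F(T))$. Then
$$V_{Q_T}(I)\ge V_Q(I'),\qquad \sum_IG_{Q_T}(I)\le\sum_IG_Q(I')+T(1-F(T)),$$
where empty intervals contribute zero. The second bound holds because the discarded pairs $(u,v)$ have measure at most $2(1-F(T))$. Each nonempty $I'$ corresponds to the bounded interval $J=\{x\in[0,T]:F(x)\in I'\}$. These intervals are disjoint, and $G_J=G_Q(I')$ and $V_J=V_Q(I')$. Therefore
$$\int_0^1uQ_T(u)\,du-\mathbb E[\pi_T(R)W]-\lambda\|s-r\|^2\le\Psi(\lambda)+T(1-F(T)).$$
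Let $T\to\infty$. Since $R$ is integrable, the last term vanishes, and (3) gives $D(s)-\lambda\|s-r\|^2\le\Psi(\lambda)$.

*Lower bound in (i).* For a family $\mathcal J$, write $G(\mathcal J)=\sum_JG_J$ and $V(\mathcal J)=\sum_JV_J$. For $\delta>0$, set $s=c_J-\delta(r-c_J)$ on $\{r\in J\}$ for each $J\in\mathcal J$, and $s=r$ elsewhere. Then $\|s-r\|^2=(1+\delta)^2V(\mathcal J)$.

The integrand in (1) is nonnegative, and it equals $2|R-R'|$ when $R$ and $R'$ lie in the same $J$. So $D(s)\ge G(\mathcal J)$. Letting $\delta\to0$ proves (i). The construction also shows that
$$V(\mathcal J)<\varepsilon^2\quad\Longrightarrow\quad\Omega(\varepsilon)\ge G(\mathcal J).\tag{4}$$

*Proof of (ii).* The first inequality follows from (i). For the second, define for $e>0$
$$\Gamma(e)=\sup\Big\{\sum_k\theta_kG(\mathcal J_k):\sum_k\theta_kV(\mathcal J_k)<e\Big\},$$
where $(\theta_k)$ is a finite probability vector and the $\mathcal J_k$ are families. The function $\Gamma$ is bounded, concave and nondecreasing, so it has a supergradient $\lambda_0\ge0$ at $\varepsilon^2$. For every family $\mathcal J$ and every $e>V(\mathcal J)$,
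$$G(\mathcal J)\le\Gamma(e)\le\Gamma(\varepsilon^2)+\lambda_0(e-\varepsilon^2).$$
Letting $e\downarrow V(\mathcal J)$ shows that $\Psi(\lambda)\le\Gamma(\varepsilon^2)-\lambda_0\varepsilon^2$ for all $\lambda>\lambda_0$. Letting $\lambda\downarrow\lambda_0$, we see that the infimum in (ii) is at most $\Gamma(\varepsilon^2)$.

It remains to show that $\Gamma(\varepsilon^2)\le\Omega(2\varepsilon)$. Fix a mixture with $\sum_k\theta_kV(\mathcal J_k)<\varepsilon^2$. Let $\rho_k$ reflect the interior of each $F(J)$, $J\in\mathcal J_k$, and fix all other points. Put $Y=F(R)$, and let $N$ be an independent index with law $(\theta_k)$.

The variable $W=\rho_N(Y)$ is uniform, and it is the rank of the randomized score $S=Q(W)$. By (2) and (3), the expression (1) for this score equals $\sum_k\theta_kG(\mathcal J_k)$. On a reflected interval $I$, the triangle inequality gives $\int_I(Q-Q\circ\rho_k)^2\le4V_Q(I)$. Hence $\mathbb E[(S-R)^2]<4\varepsilon^2$.

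To remove the randomization, take a $1$-periodic step function $\chi$ that equals $k$ on a fraction $\theta_k$ of each period, and replace $N$ by $\chi(nY)$. This defines a deterministic score. For every integrable $\Phi$ on $(0,1)^2$, as $n\to\infty$,
$$\iint\Phi(u,v)\,\mathbb I\{\chi(nu)=k,\ \chi(nv)=k'\}\,du\,dv\longrightarrow\theta_k\theta_{k'}\iint\Phi .$$
This is clear for indicators of rectangles and follows in general by approximation in $L^1$. Thus the squared error and the expression (1) both converge to their randomized values, and $\Omega(2\varepsilon)\ge\sum_k\theta_kG(\mathcal J_k)$. ∎

### A.3 Proof of Theorem 3.5

For a nonnegative, compactly supported $\varphi\in L^2(\mathbb R)$, put
$$\mathsf G(\varphi)=\frac12\iint|x-y|\varphi(x)\varphi(y)\,dx\,dy,\qquad\mathsf A(\varphi)=\int\varphi^2,\qquad\mathsf V(\varphi)=\int x^2\varphi(x)\,dx .$$
The next proof compares $\varphi$ with a truncated candidate extremizer, in the manner of Hodges and Lehmann (1956). It combines this with the classical identity behind the energy distance (see Székely and Rizzo, 2013).

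**Lemma A.2.** *We have $\mathsf G(\varphi)\le K\,\mathsf A(\varphi)^{3/5}\,\mathsf V(\varphi)^{4/5}$. Equality holds for $\varphi(x)=\beta\varphi_*(x/l)$ with any $\beta,l>0$, where*
$$\varphi_*(x)=\Big(1-\frac{\cosh x}{\cosh\tau}\Big)_+ .$$

*Proof.* Let $\gamma=\tau(6-\tau^2)/12$, which is positive because $\tau<2$. Using $\tanh\tau=\tau/2$, we compute
$$\begin{aligned}\textstyle\int\varphi_*&=2\tau-2\tanh\tau=\tau,\\ \mathsf A(\varphi_*)&=3\tau-3\tanh\tau-\tau\tanh^2\tau=3\gamma,\\ \mathsf V(\varphi_*)&=\tfrac23\tau^3-2(\tau^2\tanh\tau-2\tau+2\tanh\tau)=4\gamma .\end{aligned}$$

Let $P(x)=\int|x-y|\varphi_*(y)\,dy$. For $|x|\ge\tau$, we have $P(x)=\tau|x|\le x^2$. On $(-\tau,\tau)$, the functions $P$ and $2\varphi_*+x^2$ both have second derivative $2\varphi_*$, and both equal $\tau^2$ at $\pm\tau$. They therefore coincide on that interval, and
$$P(x)\le2\varphi_*(x)+x^2\ \text{ for all }x,\quad\text{with equality on }[-\tau,\tau].\tag{5}$$
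Integrating against $\varphi_*$ gives $\mathsf G(\varphi_*)=5\gamma$. The definition of $K$ is equivalent to $5\gamma=K(3\gamma)^{3/5}(4\gamma)^{4/5}$, so equality holds for $\varphi_*$.

Replacing $\varphi(x)$ by $\beta\varphi(x/l)$ multiplies $\int\varphi$, $\mathsf G$, $\mathsf A$ and $\mathsf V$ by $\beta l$, $\beta^2l^3$, $\beta^2l$ and $\beta l^3$, respectively. Both sides of the claimed inequality are multiplied by $\beta^2l^3$, which gives the remaining equality cases. For $\varphi\ne0$, we can choose $\beta$ and $l$ so that
$$\int\varphi=\tau,\qquad\mathsf A(\varphi)=3\gamma z,\qquad\mathsf V(\varphi)=4\gamma z\qquad\text{for some }z>0.$$
Indeed, once $\beta l$ is fixed, the ratio $\mathsf V/\mathsf A$ is proportional to $l^3$.

The function $\psi=\varphi-\varphi_*$ now has integral zero, so
$$\iint|x-y|\psi(x)\psi(y)\,dx\,dy=-2\int\Big(\int_{-\infty}^x\psi\Big)^2dx\le0 .$$
Expanding the left side gives $\mathsf G(\varphi)\le\int P\varphi-5\gamma$. By (5) and $2\varphi\varphi_*\le\varphi^2+\varphi_*^2$,
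$$\mathsf G(\varphi)\le\mathsf A(\varphi)+3\gamma+\mathsf V(\varphi)-5\gamma=\gamma(7z-2).$$
Finally, Bernoulli's inequality gives
$$\gamma(7z-2)\le5\gamma z^{7/5}=K\,\mathsf A(\varphi)^{3/5}\,\mathsf V(\varphi)^{4/5}.\qquad∎$$

*Proof of Theorem 3.5.* Call an interval $J$ *active* at $\lambda$ if $G_J>\lambda V_J$. Only families of active intervals matter in the definition of $\Psi(\lambda)$.

Let $A_J=\int_Jf^2$. Lemma A.2, applied to $f\,\mathbb I_J$ translated by $c_J$, gives $G_J\le KA_J^{3/5}V_J^{4/5}$. Maximizing over the value of $V_J$, we get
$$G_J-\lambda V_J\le\frac{4^4}{5^5}\,\frac{K^5A_J^3}{\lambda^4}.$$

For $b>0$, put $\lambda_b=\frac45Kb^{3/5}\varepsilon^{-2/5}$. If a family has $\sum_JA_J\le b$, then $\sum_JA_J^3\le b^3$, and so
$$\sum_J(G_J-\lambda_bV_J)\le\tfrac15Kb^{3/5}\varepsilon^{8/5}.$$
Also $\lambda_b\varepsilon^2=\frac45Kb^{3/5}\varepsilon^{8/5}$. Theorem 3.2 therefore gives the implication
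$$\sum_JA_J\le b\ \text{ for all families active at }\lambda_b\quad\Longrightarrow\quad\Omega(\varepsilon)\le Kb^{3/5}\varepsilon^{8/5}.\tag{6}$$
The hypothesis holds with $b=A$, because the intervals of a family are disjoint. Lemma 3.1 completes the proof. ∎

### A.4 Proof of Theorem 3.6

Let $d_J=2\sqrt{V_J/a_J}$, which is twice the standard deviation of $R$ given $R\in J$. It is positive when $\mu$ has no atoms.

**Lemma A.3.** *Let $\mu$ have no atoms. Every bounded interval $J$ of positive mass satisfies*
$$G_J\le a_J^2d_J/\sqrt8,\qquad a_J^2\le2\,\mathbb P[R,R'\in J,\ |Z|\le d_J].$$
*If $J$ is active at $\lambda$, then $\lambda d_J<\sqrt2\,a_J$. If Assumption 3.3 also holds, then an active $J$ has $a_J\le6A_J/\lambda$.*

*Proof.* Given $R,R'\in J$, the second moment of $Z$ is $d_J^2/2$. The first bound follows from Cauchy–Schwarz and the second from Markov's inequality. If $J$ is active, then $\lambda a_Jd_J^2/4<a_J^2d_J/\sqrt8$, which is the third bound.

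Under Assumption 3.3, the law of $Z$ restricted to the event $\{R,R'\in J\}$ has density at most $A_J$, by Cauchy–Schwarz. Hence $a_J^2\le4d_JA_J\le4\sqrt2\,a_JA_J/\lambda$. ∎

Thus, under Assumption 3.3, the union $B$ of any family active at $\lambda$ satisfies
$$\mu(B)\le6A/\lambda.\tag{7}$$

*Upper bound in (i).* Let $f_0(x)=\frac23(1-x/3)_+$ on $[0,\infty)$. This is a probability density with mean one and $\int f_0^2=\frac49$. For every Borel set $B\subset[0,\infty)$, the bounds $f^2\ge2ff_0-f_0^2$ and $f_0(x)\ge\frac23(1-x/3)$ give
$$\int_{B^c}f^2\ge\frac43\int_{B^c}\Big(1-\frac x3\Big)f(x)\,dx-\frac49\ge\frac49-\frac43\mu(B).$$
The last step uses $\int xf(x)\,dx=1$. Taking $B=\emptyset$ shows that $A\ge4/9$.

Now let $A\le\bar A$, and let $B$ be the union of a family active at $\lambda$. By (7),
$$\sum_JA_J\le\bar A-\frac49+\frac{8\bar A}\lambda .$$
Fix $b>\bar A-4/9$. Since $\lambda_b\to\infty$ as $\varepsilon\to0$, the hypothesis of (6) holds for all small $\varepsilon$, uniformly over these pairs. Hence $\limsup\varepsilon^{-8/5}\Omega^*(\bar A,\varepsilon)\le Kb^{3/5}$. Let $b\downarrow\bar A-4/9$.

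*Lower bound in (i).* We may assume that $\bar A>4/9$. Fix $0<b<\bar A-4/9$ and $0<\theta<1$. Let $\varphi(x)=\beta\varphi_*((x-1)/l)$, with $\beta$ and $l$ determined by
$$\int\varphi^2=3\gamma\beta^2l=b,\qquad\int(x-1)^2\varphi(x)\,dx=4\gamma\beta l^3=\theta\varepsilon^2 .$$
Then $l\asymp\varepsilon^{4/5}$ and $a:=\int\varphi\asymp\varepsilon^{2/5}$. For small $\varepsilon$, the function $f=\varphi+(1-a)f_0$ is a probability density on $[0,\infty)$ with mean one, and
$$\int f^2\le b+\tfrac49+\tfrac43a\le\bar A .$$
So $f$ is the density of $R$ for an admissible pair. For $J=[1-\tau l,1+\tau l]$ and small $\varepsilon$,
$$V_J\le\int_J(x-1)^2f(x)\,dx=\theta\varepsilon^2+O(\varepsilon^{12/5})<\varepsilon^2 .$$
By (4), the bound $f\ge\varphi$, and the equality case of Lemma A.2,
$$\Omega(\varepsilon)\ge G_J\ge\mathsf G(\varphi)=Kb^{3/5}\theta^{4/5}\varepsilon^{8/5}.$$
Let $\varepsilon\to0$, and then let $\theta\uparrow1$ and $b\uparrow\bar A-4/9$.

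*Proof of (ii).* For an active family with union $B$, we have $\sum_JA_J=\int_Bf\,d\mu$. Since $f\in L^1(\mu)$, (7) shows that this tends to zero as $\lambda\to\infty$, uniformly over active families. So for every $b>0$, the hypothesis of (6) holds once $\varepsilon$ is small.

*Proof of (iii).* For $k\ge1$, take $0<h_k\le2^{-k-4}$, and put $a_k=(2^{-k}h_k)^{1/2}$ and $\varepsilon_k^2=a_kh_k^2$. Choose $h_k$ so small that $\omega(\varepsilon_k)\le2^{-k}$. Note that $\sum_k h_k\le\frac1{16}$ and $\sum_k a_k\le\frac14$.

Place disjoint intervals $J_k$ of length $h_k$ in $(\frac12,\frac34)$. Let $\mu$ put mass $a_k$ uniformly on $J_k$, the same mass uniformly on $2-J_k$, and the remaining mass uniformly on $(\frac34,\frac54)$. Then $\mu$ has mean one and $\int f^2\le2\sum_k2^{-k}+2=4$. Since $V_{J_k}=\varepsilon_k^2/12$, (4) gives
$$\Omega(\varepsilon_k)\ge\frac{a_k^2h_k}6=\frac{2^{-3k/5}}6\,\varepsilon_k^{8/5}\ge\frac{2^{2k/5}}6\,\omega(\varepsilon_k)\,\varepsilon_k^{8/5}.\qquad∎$$

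### A.5 Proofs of Corollary 3.7 and Theorem 3.8

*Proof of Corollary 3.7.* (i) Let $\hat F_n$ be the empirical distribution function of the $n$ p-values, and let $\bar U$ be their mean. Then
$$T_{\mathrm{KS}}=\sup_{u\in[0,1]}|\hat F_n(u)-u|\ge\int_0^1(\hat F_n(u)-u)\,du=\tfrac12-\bar U .$$
Under the null, $\mathbb P[T_{\mathrm{KS}}>c]\le2e^{-2nc^2}$ for all $c>0$ (Massart, 1990). So the critical value is at most $c=\sqrt{\log(2/\alpha_0)/(2n)}$. Under the alternative, $\mathbb E[\frac12-\bar U]\ge\theta$ by Lemma 3.1 and Theorem 3.5. Hoeffding's inequality bounds the Type-II error by $\exp\{-2n(\theta-c)_+^2\}$.

(ii) We have $p=2\eta\nu$ and $q=2(1-\eta)\nu$. Let $(\eta,s)$ and $(\eta',s')$ denote the values at two independent draws from $\nu$. Then
$$\Delta_s=2\,\mathbb E[\eta(1-\eta')\operatorname{sgn}(s-s')]=\mathbb E[(\eta-\eta')\operatorname{sgn}(s-s')].$$
Since $\eta$ and $r$ induce the same ranking, $D(s)$ is four times the right side of (1) with $(\eta,\nu)$ in place of $(r,q)$. Our upper bound on that expression used only that $R$ is nonnegative and integrable and has a square-integrable density. Therefore
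$$D(\hat\eta)\le4KA_\eta^{3/5}\big(\mathbb E_\nu[(\hat\eta-\eta)^2]\big)^{4/5}.$$
Pinsker's inequality gives $\mathbb E_\nu[(\hat\eta-\eta)^2]\le\mathcal E/2$. ∎

*Proof of Theorem 3.8.* The condition implies that $\mu$ has no atoms. Put
$$h=(\varepsilon^4/C)^{1/(4+\alpha)},\qquad\lambda=2(Ch^{\alpha-2})^{1/2}.$$
By Lemma A.3, an active interval satisfies $\lambda^2d_J^2<2a_J^2\le4Cd_J^\alpha$, and hence $d_J<h$. The events $\{R,R'\in J\}$ are disjoint within a family, so an active family has
$$\sum_Ja_J^2\le2\,\mathbb P[|Z|\le h]\le2Ch^\alpha .$$
The first bound in Lemma A.3 now gives $\Psi(\lambda)\le Ch^{1+\alpha}/\sqrt2$. Since $\lambda\varepsilon^2=2Ch^{1+\alpha}$, Theorem 3.2 yields $\Omega(\varepsilon)\le3Ch^{1+\alpha}$, which is the stated bound.

For sharpness, let $\beta=\alpha/2<\frac12$, and let $\mu$ have density $\frac\beta2|x-1|^{\beta-1}$ on $(0,2)$. Its mean is one. Divide the line into cells of length $t$, with a cell boundary at $1$. The $j$th cell on either side of $1$ has mass at most $t^\beta j^{\beta-1}$. Two points within distance $t$ lie in the same cell or in adjacent cells, so
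$$\mathbb P[|Z|\le t]\le3\sum_{\text{cells}}\mu(\text{cell})^2\le6\,t^\alpha\sum_{j\ge1}j^{\alpha-2}.$$
The series converges, so the noise condition holds.

For $J=(1-h,1+h)$ with $h<1$, scaling gives $V_J=c_1h^{2+\beta}$ and $G_J=c_2h^{1+2\beta}$, with positive constants $c_1,c_2$. Choose $h$ so that $V_J=\varepsilon^2/2$, and apply (4). The resulting exponent is $2(1+2\beta)/(2+\beta)=4(1+\alpha)/(4+\alpha)$. ∎

### A.6 Proof of Theorem 4.1

For $s\in\{r,\hat r\}$, let $F_s$ be the distribution function of $s(\tilde X)$, which is continuous. With $X\sim p$, put
$$Y_s=F_s(s(X)),\qquad v_s=\operatorname{Var}(Y_s),\qquad\sigma_s^2=v_s+\kappa/12 .$$
The Glivenko–Cantelli theorem and the law of large numbers give $\hat v_s\to v_s$ in probability. The double average in $\hat T(s)$ has mean $\frac12-\Delta_s$ and variance $O(1/n_p+1/n_q)$. Hence $\hat T(s)/\sqrt{n_p}\to\Delta_s/\sigma_s$ in probability. Since $\Delta_r=\frac14\mathbb E|Z|>0$, the relative gap converges to
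$$\ell=1-\frac{\Delta_{\hat r}\,\sigma_r}{\Delta_r\,\sigma_{\hat r}}=\frac{D(\hat r)}{\Delta_r}+\frac{\Delta_{\hat r}}{\Delta_r}\Big(1-\frac{\sigma_r}{\sigma_{\hat r}}\Big).$$

For $0<u<1$, the set $\{x:F_s(s(x))>u\}$ has $q$-measure $1-u$. For $s=r$, it is an upper level set of $r$. The Neyman–Pearson lemma therefore gives $\mathbb P[Y_{\hat r}>u]\le\mathbb P[Y_r>u]$.

We may thus couple the two laws so that $Y_{\hat r}\le Y_r$. Since $\mathbb E[Y_s]=\mathrm{AUC}(s)$, this coupling has $\mathbb E|Y_r-Y_{\hat r}|=D(\hat r)$. Both variables lie in $[0,1]$, so
$$|v_r-v_{\hat r}|=|\operatorname{Cov}(Y_r-Y_{\hat r},\,Y_r+Y_{\hat r})|\le2D(\hat r).$$
As $\sigma_s^2\ge\kappa/12$, it follows that
$$\Big|1-\frac{\sigma_r}{\sigma_{\hat r}}\Big|=\frac{|v_r-v_{\hat r}|}{\sigma_{\hat r}(\sigma_r+\sigma_{\hat r})}\le\frac{12}\kappa D(\hat r).$$
Combine this with $|\Delta_{\hat r}|\le\Delta_r$ and Theorem 3.5. ∎

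### A.7 Proof of Proposition 5.1

(i) Here $\log R\sim\mathcal N(-\delta^2/2,\delta^2)$. The density $f$ is continuous, with maximum $M=e^{\delta^2}/(\delta\sqrt{2\pi})$. Let $I$ be the interior of $F(J)$. By (2),
$$G_J=2\int_I(Q(u)-c_J)\,u\,du .$$
Since $f\le M$, the function $MQ(u)-u$ is nondecreasing. The association inequality gives $\int_I(Q(u)-c_J)(MQ(u)-u)\,du\ge0$, that is, $G_J\le2MV_J$. Hence $\Psi(2M)=0$ and $\Omega(\varepsilon)\le2M\varepsilon^2$.

For $0<M'<M$, there is an interval on which $f\ge M'$. The same argument, reversed, gives $G_J\ge2M'V_J$ for all its subintervals $J$. On these, $V_J$ takes every sufficiently small positive value. By (4), $\Omega(\varepsilon)\ge2M'\varepsilon^2$ for small $\varepsilon$. Let $M'\uparrow M$.

(ii) Here $R=\sqrt v\,e^{-(v-1)N^2/2}$, with $N$ standard normal. So $R/\sqrt v$ has density
$$\frac{y^{1/(v-1)-1}}{\sqrt{\pi(v-1)\log(1/y)}},\qquad0<y<1 .$$
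Since $v\le2$ and $\log(1/y)\ge1-y$, we have $f(x)\le c_1(\sqrt v-x)^{-1/2}$ on $(0,\sqrt v)$. A matching lower bound holds near $\sqrt v$. For $J=(\sqrt v-h,\sqrt v)$ and small $h$, this gives $V_J\le c_2h^{5/2}$ and $G_J\ge c_3h^2$, with positive constants depending only on $v$. By (4), $\Omega(\varepsilon)\ge c_4\varepsilon^{8/5}$ for small $\varepsilon$.

For the upper bound, the bound on $f$ implies that $\mu(B)\le L\sqrt{|B|}$ for every Borel set $B$, where $L=2c_1$ and $|B|$ is Lebesgue measure. Consider a family active at $\lambda$, with total mass $a=\sum_Ja_J$. By Chebyshev's inequality, $J\cap[c_J-d_J,c_J+d_J]$ has mass at least $\frac34a_J$. By Lemma A.3, these disjoint sets have total length at most $2\sqrt2\,a/\lambda$. Hence
$$\tfrac34a\le L\big(2\sqrt2\,a/\lambda\big)^{1/2},$$
which gives $a\le6L^2/\lambda$. Lemma A.3 also gives $G_J\le a_J^3/(2\lambda)$ for each active $J$, so
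$$\sum_JG_J\le\frac{a^3}{2\lambda}\le\frac{108L^6}{\lambda^4}.$$
Thus $\Psi(\lambda)\le108L^6\lambda^{-4}$. Theorem 3.2 with $\lambda=\varepsilon^{-2/5}$ yields $\Omega(\varepsilon)=O(\varepsilon^{8/5})$. ∎
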